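# Tight Query Bounds for Matching the Accuracy of MOSS-5 and for Counting Trees from Adjacency Lists

Claude

*Autonomous unpublished manuscript*

**Abstract**—MOSS-5 estimates 5-node graphlet counts by scanning every edge and then drawing $K$ samples from each of two tree samplers. We determine how much of this scan is necessary. Consider graphs with $n$ nodes and at most $m\ge n$ edges, and let $K$ exceed a constant. With degree, neighbor and pair queries, matching the leading term of the variance of MOSS-5 takes $\Theta(\min\{m,\,n+(nK)^{2/3}\})$ queries in the worst case. The lower bound holds for every estimator, even a biased one that knows all degrees. The upper bound reproduces both samplers exactly.

We then consider trees of any fixed size $k\ge5$, with $h=\lfloor k/2\rfloor$. With degree and neighbor queries only, a weighted sample as accurate as $K$ uniform samples costs $\tilde\Theta(\min\{m,\,n^{2-2/h}K^{1/h}\})$ queries for the hardest tree. In this model, five is the largest size at which every tree can be approximately counted with $\tilde O(n)$ queries. With pair queries as well, the worst-case exponent of $n$ for approximate tree counting is $2-(4+o(1))/k$ as $k$ grows.

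**Index Terms**—Graphlet counting, tree sampling, sublinear algorithms, lower bounds

## 1 Introduction

Counts of small connected induced subgraphs, called graphlets, are standard features for comparing networks. A successful way to estimate them is to sample small trees and inspect the subgraphs that they induce. MOSS-5, due to Wang et al. [1], does this for five nodes. Its sampler T-5 draws forks (three-leaf stars with one edge subdivided), and its sampler Path-5 draws paths. The star count follows from an identity. Consequently, its errors do not grow with the number of induced stars, which can outnumber all other graphlets by far.

MOSS-5 takes $O(|E|+K\log|V|)$ time. The first term pays for the sampling weights and can dominate: on com-Orkut it accounts for 68 of the 69.1 seconds reported for $10^5$ samples [1]. To our knowledge, earlier results do not decide whether this term is necessary. Sublinear graphlet sampling [2] measures error against all graphlets, stars included. The classical lower bound for counting short paths is only linear in $|V|$ [3].

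We settle this question and study it for larger trees. Let $n$ be the number of nodes and $m$ a bound on the number of edges, with $n\le m\le n^2$. The following bounds are worst-case bounds, and the first two assume that $K$ exceeds a constant.

- Any estimator with the accuracy of MOSS-5, in the sense of (1) below, needs $\Omega(\min\{m,n+(nK)^{2/3}\})$ queries.
- A partial scan attains this bound and produces samples with exactly the distributions of T-5 and Path-5. Hence the full scan is query-optimal precisely when $m=O(n)$ or $K=\Omega(m^{3/2}/n)$.
- For fixed $k\ge5$ and $h=\lfloor k/2\rfloor$, every $k$-node tree can be approximately counted with $\tilde O(n^{2-2/h})$ degree and neighbor queries. A double star needs $\Omega(n^{2-2/h})$ such queries. We obtain the dependence on $K$ for sampling as well. When pair queries are allowed and $k\ge10$, some tree still needs $\Omega(n^{2-2/(h-2)})$ queries.

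Section 2 formulates the problem, and Section 3 proves the lower bounds. Sections 4 and 5 give our methods for five nodes and for $k$ nodes. Section 6 discusses related work, and Section 7 concludes.

## 2 Problem Formulation

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes and at most $m$ edges. A *degree query* returns $d_v$, a *neighbor query* returns a specified entry of an adjacency list, and a *pair query* tests adjacency. Lists are in arbitrary order. The *general model* allows all three queries, and the *list model* allows the first two.

All costs are expected costs. Arithmetic operations and draws from standard distributions take unit time. Hidden constants may depend on $k$, the notation $\tilde O$ hides powers of $\log n$, and $n$ is sufficiently large. Table 1 lists our notation.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $N_v$, $d_v$, $\delta_v$ | neighbors of $v$, its degree, and $d_v-1$ |
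| $\mathrm{vol}(U)$ | $\sum_{v\in U}d_v$ |
| $T$, $k$, $h$ | a fixed tree, its number $k\ge5$ of nodes, and $\lfloor k/2\rfloor$ |
| $\eta_H$ | number of induced copies of $H$ in $G$ |
| $N_T$ | number of embeddings (injective edge-preserving maps) of $T$ in $G$ |
| $\Gamma_T$ | number of edge-preserving maps of $T$ to $G$ that are injective on the neighbors of each node |
| $Q_s$ | $\min\{m,\ n+n^{2-2/s}K^{1/s}\}$ |

Note that $N_T\le\Gamma_T$ and $Q_{3/2}=\min\{m,n+(nK)^{2/3}\}$.

**The accuracy of MOSS-5.** An *arc* is an ordered pair of adjacent nodes. A *wedge* is a triple $(u,v,w)$ with distinct $u,w\in N_v$.

T-5 draws an arc $(v,u)$ with weight $\delta_v(\delta_v-1)\delta_u$, and Path-5 draws a wedge with weight $\delta_u\delta_w$. The total weights $\Gamma^{(1)}$ and $\Gamma^{(2)}$ equal $\Gamma_T$ for the fork and the 5-node path. Each sampler then adds the remaining nodes by uniform neighbor choices. Completing and classifying a sample takes $O(1)$ queries.

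Let $\eta_i$ be the count of the $i$th 5-node graphlet, and let $\phi_i^{(1)},\phi_i^{(2)}$ be its numbers of spanning forks and paths. By [1, Theorems 1–4], sampler $j$ returns each induced copy with probability $p_i^{(j)}=2\phi_i^{(j)}/\Gamma^{(j)}$, and $K$ samples give variance $\eta_i(1/p_i^{(j)}-\eta_i)/K$.

An algorithm has *the accuracy of MOSS-5* if, on every graph and whenever $\phi_i^{(j)}>0$, it outputs an estimate with

$$\mathbb E\big(\hat\eta_i^{(j)}-\eta_i\big)^2\le\frac{\eta_i\,\Gamma^{(j)}}{2\phi_i^{(j)}K}.\tag{1}$$

This is the leading term of that variance. It is at most twice the exact variance unless graphlet $i$ receives more than half of the samples in expectation.

**Larger trees.** A *$K$-summary* for $T$ is a random list of embeddings of $T$ in $G$, with nonnegative weights. For every fixed set $\mathcal A$ of embeddings, the listed weight in $\mathcal A$ must have mean $|\mathcal A|$ and variance at most $|\mathcal A|N_T/K$. For example, $K$ independent uniform embeddings, each of weight $N_T/K$, form a $K$-summary.

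Classifying the listed embeddings by pair queries gives an unbiased estimate of $\eta_H$ for every $k$-node graphlet $H$ containing $T$. Its variance is at most $\eta_HN_T/K$.

We repeatedly use a consequence of the Cauchy–Schwarz inequality. If at most $n$ nonnegative numbers $c_x$ have sum $\sigma\ge2n$, then

$$\sum_x c_x(c_x-1)\ge\frac{\sigma^2}{2n}.\tag{2}$$

## 3 Our Lower Bounds

We hide one edge that lies in many induced trees. The surrounding graph must be large enough to conceal this edge, yet contain few enough trees that the edge cannot be ignored.

### 3.1 The Hard Graphs

Take integers $\ell\ge2$, $d\ge2k$ and $1\le r\le d/2$ with $6\ell d\le n$, and put $S=\ell rd$. The graph $G_0$ is the disjoint union of:

- $\ell$ *main blocks* $K_{r,d}$, each with $r$ *hubs* of degree $d$ and $d$ *rim nodes* of degree $r$;
- $\lceil\ell d/r\rceil$ *spare blocks* $K_{r,r}$;
- isolated nodes, bringing the total to $n$.

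It has at most $3S$ edges. A *switch* produces a graph $G_1$ in two steps.

*Step 1.* Choose uniformly an ordered pair of edges $uu'$, $vv'$ from different main blocks. Independently choose a uniform arc $(z,z')$ of the spare blocks. In a *hub switch*, $u,v$ are the hubs of the chosen edges. In a *rim switch*, they are the rim nodes.

*Step 2.* Replace these three edges by $uv$, $u'z$ and $v'z'$, overwriting the six list entries in place. No degree changes.

**Lemma 1.** *Suppose that an algorithm's outputs on $G_0$ and $G_1$ have total variation distance at least $1/3$ for every switch of a given type. Suppose also that the type is rim, or there are no pair queries, or $(\ell r)^2=\Omega(S)$. Then the algorithm makes $\Omega(S)$ neighbor and pair queries on $G_0$.*

*Proof.* We bound the probability that a random switch changes the answer to a fixed query.

- For a list entry or an edge of $G_0$, it is at most $2/S$.
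- For a main node paired with a spare node, it is at most $2/(\ell r\cdot2\ell d)\le1/S$.
- For two rim nodes under a rim switch, it is at most $2/(\ell(\ell-1)d^2)\le2/S$.
- For two hubs under a hub switch, it is at most $4/(\ell r)^2$.

No other answer changes, so the probability is $O(1/S)$ for every allowed query.

Run the algorithm on $G_0$ and $G_1$ with the same coins. For each switch, the run on $G_0$ must make a query whose answer changes with probability at least $1/3$. Averaging over switches and applying a union bound over the queries proves the claim. □

### 3.2 The Number of Queries

The *double star* is an edge with $k-h-1$ leaves at one end and $h-1$ at the other. For $k=5$ it is the fork. The *double broom* is a three-edge path with $k-h-2$ leaves at one end and $h-2$ at the other. We consider three tasks:

- (A) estimate $\eta_T$ with mean square error at most $\eta_T\Gamma_T/K$;
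- (B) output a $K$-summary for $T$;
- (C) estimate $N_T$ within a factor of 2 with probability at least $2/3$.

**Theorem 1.** *There is a constant $K_0=K_0(k)$ with the following property. Let $K\ge K_0$ for tasks (A) and (B), and put $K=1$ for task (C). Each task needs $\Omega(Q_s)$ queries on some graph with $n$ nodes and at most $m$ edges, even if degree queries are free, in each of these cases:*

*(a) the general model, $T$ the double star, and $s=(h+1)/2$;*

*(b) the list model, $T$ the double star, and $s=h$;*

*(c) the general model, $k\ge10$, $T$ the double broom, and $s=h-2$.*

*In particular, for $K\ge K_0$ the accuracy of MOSS-5 needs $\Omega(Q_{3/2})$ queries.*

*Proof.* In cases (a) and (b), use hub switches and put
$$Y=d^{k-2},\qquad\rho=S\big((r-1)/d\big)^{h-1}.$$
In case (c), use rim switches with $r\ge2$ and put
$$Y=r^2d^{k-4},\qquad\rho=\ell d^2(r/d)^{h-2}.$$
We claim that, for a constant $\gamma=\gamma(k)>0$,

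$$\eta_T(G_0)=0,\quad\Gamma_T(G_0)\le6\rho Y,\quad\eta_T(G_1)\ge\gamma Y,\quad\Gamma_T(G_1)\le(2+6\rho)Y.\tag{3}$$

The first statement holds because $T$ has an induced 4-node path and complete bipartite graphs do not. Let $\alpha\ge\beta$ be the two numbers of leaves.

For the double star, attach rim nodes of the two blocks to $u$ and $v$. This gives $\binom{d-1}{\alpha}\binom{d-1}{\beta}$ induced copies through $uv$. Moreover, $\Gamma_T\le\sum_{(x,y)}\delta_x^\alpha\delta_y^\beta$, summed over at most $6S$ arcs. The two arcs of $uv$ contribute at most $2Y$. Every other arc has an end of degree $r$ and contributes at most $d^\alpha(r-1)^\beta$. This gives (3).

For the double broom, attach a hub to each of $u,v$, and attach rim nodes to these hubs. This gives $(r-1)^2\binom{d-1}{\alpha}\binom{d-1}{\beta}$ induced copies through $uv$. To bound $\Gamma_T$, consider the image of the central path, which is one of at most $6Sdr$ three-edge walks. If at most one end of the walk is a hub, the leaves can be placed in at most $d^\alpha r^\beta$ ways. If both ends are hubs, the middle edge joins two neighbors of hubs, so it is $uv$. There are at most $2r^2$ such walks in $G_1$ and none in $G_0$. This again gives (3).

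Next we choose the parameters. For a small constant $c>0$, let
$$r=\max\big\{r_0,\ \lfloor c\min\{m/n,\ n^{1-2/s}K^{1/s}\}\rfloor\big\},$$
where $r_0=1$ in (a) and (b), and $r_0=2$ in (c). Let $d=\lfloor\sqrt{nr}/12\rfloor$ in (a) and $d=\lfloor n/12\rfloor$ otherwise. Let $\ell=\lfloor n/(6d)\rfloor$.

These values satisfy the conditions of Section 3.1. They give $3S\le nr/2\le m$ and $S=\Theta(nr)=\Theta(Q_s)$. In (a) we also have $(\ell r)^2=\Theta(nr)$, so the side condition of Lemma 1 holds in every case.

In all cases $\rho=O(n^2(r/n)^s)$. If $r>r_0$, this is $O(c^sK)$. If $r=r_0$, then $\rho=0$ in (a) and (b), and $\rho=O(1/n)$ in (c). We may therefore assume $\rho\le\gamma K/100$. Put $K_0=100/\gamma$.

In task (A), the estimate on $G_0$ is zero almost surely. On $G_1$, it is zero with probability at most
$$\frac{\Gamma_T}{K\eta_T}\le\frac{2+6\rho}{\gamma K}\le0.08.$$

In task (B), let $\mathcal A$ consist of the embeddings through $uv$, so that $|\mathcal A|\ge\gamma Y$. A summary of $G_0$ never lists one. By Chebyshev's inequality, a summary of $G_1$ misses $\mathcal A$ with probability at most $0.08$.

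In task (C), we have $N_T(G_0)\le0.06\gamma Y$ and $N_T(G_1)\ge\gamma Y$, so the ranges of correct answers are disjoint.

Lemma 1 now applies to all three tasks. Finally, (1) for the fork implies task (A) with $k=5$, where case (a) gives $s=3/2$. □

## 4 Our Method of Estimating 5-Node Graphlet Counts

We read the lists of the heaviest nodes and handle the rest by rejection sampling. Query all degrees and ignore isolated nodes. Let $P\ge2n$ be a scanning budget. Until Section 4.4 we assume $2|E|\ge3P$, so that $P<n^2$.

### 4.1 The Partial Scan

*Step 1.* Sort the nodes by nonincreasing degree. Let $\mathrm{pv}(v)$ be the volume of the prefix ending at $v$. Read the lists of the shortest prefix $R$ of volume at least $P$.

*Step 2.* Compute $f_v=\sum_{u\in N_v\cap R}\delta_u$ for every $v$. Sort the nodes by nonincreasing $f_v$, with prefix volumes $\mathrm{pv}'(v)$. Read the lists of the shortest prefix $R'$ of volume at least $3P$.

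This takes $O(P)$ queries, and $\mathrm{vol}(R)\le3P/2$. For the analysis only, put $A=\sqrt{n\Gamma^{(2)}}$.

**Lemma 2.** *The following bounds hold.*

*(i) $\delta_v^2\le2A^2/\mathrm{pv}(v)^2$ for $v\notin R$, and $f_v\le4A^2/\mathrm{pv}'(v)^2$ for $v\notin R'$.*

*(ii) $\sum_{v\notin R}\delta_vd_v\le2A$.*

*(iii) $\sum_{v:f_v>P}f_v\le2A$.*

*Proof.* (i) Let $U$ be the degree prefix ending at $v\notin R$. Apply (2) to $c_x=|N_x\cap U|$. At least $\mathrm{pv}(v)^2/(2n)$ wedges have both ends in $U$, and each weighs at least $\delta_v^2$. This proves the first bound.

Now let $U$ be the $f$-prefix ending at $v\notin R'$, and put $c_w=|N_w\cap U|$ for $w\notin R$. Then
$$\sum_w c_w\ge\mathrm{pv}'(v)-\mathrm{vol}(R)\ge\mathrm{pv}'(v)/2\ge2n.$$
The wedges with center in $U$ and exactly one end in $R$ have total weight
$$2\sum_{x\in U}f_x\sum_{w\in N_x\setminus R}\delta_w\ \ge\ 2f_v\sum_wc_w(c_w-1)\ \ge\ \frac{f_v\,\mathrm{pv}'(v)^2}{4n}.$$

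(ii) Let $D=\max_{v\notin R}\delta_v$. By (i), $D\le\sqrt2A/P\le A/n$. Put $g_x=\sum_{w\in N_x\setminus R}\delta_w$. The wedges centered at $x$ weigh at least $\max\{0,g_x(g_x-D)\}\ge(g_x-D)_+^2$. By Cauchy–Schwarz,
$$\sum_{v\notin R}\delta_vd_v=\sum_xg_x\le nD+\sqrt{n\Gamma^{(2)}}\le2A.$$

(iii) If $f_v>P\ge2n$, the wedges centered at $v$ weigh at least $f_v(f_v-n)\ge f_v^2/2$. Apply Cauchy–Schwarz again. □

### 4.2 Sampling Unread Edges

A *trial of mass $M$* for a weighted set returns each element with probability equal to its weight divided by $M$, and otherwise fails. We require that $M$ be known and that the trial use $O(1)$ queries.

A stored set has a trial whose mass is its total weight. Trials for disjoint sets can be combined by choosing one in proportion to its mass, and then the masses add. Trials of mass zero are omitted.

**Lemma 3.** *Let either $a_v=\delta_v^2\,\mathbf 1(v\notin R)$ for all $v$, or $a_v=f_v\,\mathbf 1(v\notin R\cup R')$ for all $v$. The arcs $(v,w)$ with $w\notin R$, weighted by $a_v\delta_w$, have a trial of mass at most $10A^2/\sqrt P$.*

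*Proof.* Let $B=\{w\notin R:\delta_w>\sqrt P\}$. If $B$ is nonempty, Lemma 2(i) applied to its last node in the degree order gives

$$\max\{P,\mathrm{vol}(B)\}\le\sqrt2A/\sqrt P.\tag{4}$$

We split the arcs into three groups. Each trial below fails if it draws a pair outside its group.

*Group 1: $w\notin B$.* Draw $v$ in proportion to $a_vd_v$, draw a uniform neighbor $w$, and accept with probability $\delta_w/\sqrt P$. By Lemma 2(i), the mass is
$$\sqrt P\sum_va_vd_v\le\sqrt P\int_P^\infty\frac{4A^2}{t^2}\,dt=\frac{4A^2}{\sqrt P}.$$

*Group 2: $w\in B$ and $a_v\le P$.* Draw $w\in B$ in proportion to $\delta_wd_w$, draw a uniform neighbor $v$, and accept with probability $a_v/P$. By Lemma 2(ii), the mass is at most $2AP$.

*Group 3: $w\in B$ and $a_v>P$.* Draw such nodes $v$ and $w$ independently, in proportion to $a_v$ and $\delta_w$. Accept if a pair query finds an edge. By Lemma 2(ii) and (iii), the mass is at most $2A\,\mathrm{vol}(B)$.

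The last two trials are omitted if $B$ is empty. Otherwise, (4) bounds each of their masses by $2\sqrt2A^2/\sqrt P$. Finally, $4+4\sqrt2<10$. □

### 4.3 Simulating T-5 and Path-5

**Theorem 2.** *After the partial scan, the weighted arcs of T-5 and the weighted wedges of Path-5 each have a trial that succeeds with probability at least $\sqrt P/(42n)$.*

*Proof.* We first show that $\Gamma^{(2)}\le4\Gamma^{(1)}$. Since $|E|\ge3n$, repeatedly deleting nodes of degree at most two leaves at least $n$ edges. Hence $\Gamma^{(1)}\ge8n$ and $\Gamma^{(2)}>0$.

The inequality $2\delta_u\delta_w\le\delta_u^2+\delta_w^2$ gives $\Gamma^{(2)}\le\sum_{(u,v)}\delta_u^2\delta_v$. Arcs with $\delta_u\ge2$ contribute at most $2\Gamma^{(1)}$. Arcs with $\delta_u=1$ and $\delta_v\ge2$ contribute at most $\Gamma^{(1)}$, by reversal. The others contribute at most $2n\le\Gamma^{(1)}$.

*T-5.* Arcs with an end in $R$ are stored. For the others, use Lemma 3 with the first choice of $a$, and retain the arc $(v,u)$ with probability $(\delta_v-1)/\delta_v$. The total mass is at most
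$$\Gamma^{(1)}+10A^2/\sqrt P\le41\,\Gamma^{(1)}n/\sqrt P.$$

*Path-5.* We distinguish three kinds of wedges.

1. *The center is in $R$, or both ends are.* For each center $v$, the allowed ends form a stored list, namely $N_v$ or $N_v\cap R$. Steps 1–3 of Path-5 [1], applied to these lists with the weights $\delta_u$, sample these wedges exactly. The mass is at most $\Gamma^{(2)}$.

2. *The center is outside $R$, and exactly one end is in $R$.* Run a trial for the arcs $(v,w)$ with $v,w\notin R$ and weight $f_v\delta_w$. Those with $v\in R'$ are stored, and Lemma 3 covers the rest. Then draw $u\in N_v\cap R$ with probability $\delta_u/f_v$.

3. *No node is in $R$.* Use Lemma 3 for the arcs $(u,v)$ with weight $\delta_u^2\delta_v$. Draw $w$ uniformly from $N_v\setminus\{u\}$. If $w$ follows $u$ in the degree order, accept with probability $\delta_w/\delta_u$. Otherwise fail.

In kinds 2 and 3, each wedge is produced in exactly one of its two orientations, with weight $\delta_u\delta_w$. We reverse it with probability $1/2$, which doubles the mass. The total mass is at most
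$$2\Gamma^{(2)}+40A^2/\sqrt P\le42\,\Gamma^{(2)}n/\sqrt P.$$
In both cases, the success probability is the total weight divided by the mass. □

### 4.4 Estimator, Parameter Settings and Complexities

Set $P=2n+(nK)^{2/3}$. If $2|E|<3P$, read the whole graph and use the estimators of [1].

Otherwise $\Gamma^{(j)}$ is unknown, and we estimate it by Huber's gamma method [4]. For sampler $j$, repeat its trial, of mass $M$, until there are $J=K+2$ successes. Give every trial an independent exponential variable of mean one, and let $Z$ be their sum. Complete the successful samples as in MOSS-5. If $m_i$ of them induce graphlet $i$, output
$$\hat\eta_i^{(j)}=\frac{(J-1)M}{Z}\cdot\frac{m_i}{2\phi_i^{(j)}J}.$$

**Theorem 3.** *For every integer $K\ge1$, these estimators are unbiased and satisfy (1). They take $O(Q_{3/2})$ queries in the general model and $O((Q_{3/2}+K)\log n)$ time. For $K\ge K_0$, the accuracy of MOSS-5 therefore has query complexity $\Theta(\min\{m,n+(nK)^{2/3}\})$.*

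*Proof.* The case $2|E|<3P$ is immediate. Otherwise, put $\pi=\Gamma^{(j)}/M$, $p=p_i^{(j)}$ and $\eta=\eta_i$. The variable $Z$ has a gamma distribution with shape $J$ and rate $\pi$, so
$$\mathbb E Z^{-1}=\frac{\pi}{J-1},\qquad\mathbb EZ^{-2}=\frac{\pi^2}{(J-1)(J-2)}.$$
It is independent of $m_i$, which is binomial with parameters $J$ and $p\eta$. Thus the estimator has mean $\eta$ and variance
$$\frac{(J-1)\eta/p+\eta^2}{J(J-2)}\le\frac{\eta}{pK},$$
where we used $\eta\le1/p$.

By Theorem 2, there are $O(Kn/\sqrt P)=O(P)$ trials in expectation, and $P=O(Q_{3/2})$ in this case. All weighted choices use prefix-sum arrays of total length $O(P)$, so each takes $O(\log n)$ time. The matching lower bound is Theorem 1. □

The star identity of [1, Section 3.3] needs only the degrees and the other estimates, so it still gives an unbiased star count. For $K_0\le K\le m$ we have $K\le Q_{3/2}$, and our running time is then optimal up to a factor $O(\log n)$.

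## 5 Our Method of Sampling k-Node Trees

We now match Theorem 1(b) with a method that works for every $k$-node tree. It computes upper estimates of rooted subtree counts and uses them to sparsify $G$. The main point is that large uncertainty in these estimates forces $G$ to contain many copies of $T$.

Put
$$P=(\log n)^kn^{2-2/h}K^{1/h},\qquad r=P/n,\qquad\zeta=n^2/P,\qquad L=4(k+2)\ln n.$$
Then $r\ge(\log n)^k$ and

$$\zeta^h/n^2=\frac1{K(\log n)^{kh}}\le1.\tag{5}$$

For an arc $(a,b)$ of $T$, let $T_{ab}$ be the component of $T-ab$ that contains $a$. We write $|X|$ for the number of nodes of a tree $X$.

### 5.1 The Sampling Method

*Step 1.* Query all degrees. Repeatedly delete a node with fewer than $r$ remaining neighbors, and read its list. The remaining set $C$ is empty or induces a graph of minimum degree at least $r$. At most $nr=P$ edges have an end outside $C$, and all of them are now known. The later steps work in the original graph $G$.

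*Step 2.* For fixed $k$, one can construct in $\tilde O(n)$ time $O(\log n)$ maps $\chi:V\to V(T)$ such that every set of $k$ nodes is mapped bijectively by one of them [5]. Compose these maps with all permutations of $V(T)$.

Call a map $\sigma$ *proper* for $\chi$ if $\chi(\sigma(a))=a$ for every $a$ in its domain. Proper maps are injective. Each embedding $\sigma$ of $T$ is proper for some number $\nu(\sigma)\ge1$ of the maps $\chi$. Run Steps 3–5 independently for each $\chi$, with $V_a=\chi^{-1}(a)$.

*Step 3.* Process the arcs $(a,b)$ of $T$ by increasing $|T_{ab}|$. For $x\in V_a$, set
$$F_{ab}(x)=\prod_{c\sim a,\ c\ne b}M_{ca}(x),$$
where an empty product is one. Sort $V_a$ by nonincreasing $F_{ab}$, and define
$$\lambda_{ab}(x)=\max\{1,\ \mathrm{vol}(\text{prefix ending at }x)/P\},$$
$$\theta_{ab}=\max\{\lambda_{ab}(x)F_{ab}(x):\lambda_{ab}(x)>1\},$$
where an empty maximum is zero.

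Now *probe* $(a,b)$: read each list entry of each $x\in V_a$ independently with probability $1/\lambda_{ab}(x)$. For $y\in V_b$, let $Z(y)$ be the sum of $\lambda_{ab}(x)F_{ab}(x)$ over the nodes $x$ whose entry $y$ was read. Its conditional mean is
$$\mu_{ab}(y)=\sum_{x\in N_y\cap V_a}F_{ab}(x).$$
For $y\in C$, set $M_{ab}(y)=2Z(y)+2L\theta_{ab}$. For $y\notin C$, set $M_{ab}(y)=\mu_{ab}(y)$, which Step 1 lets us compute.

*Step 4.* Probe every arc again with fresh randomness. Consider an edge $xy$ of $G$ with $x\in V_a$, $y\in V_b$ and $ab\in E(T)$. Keep it if it has an end outside $C$, or if the new probing of $(a,b)$ or $(b,a)$ read it. Given Step 3, edges are kept independently, with known probabilities $q_{xy}$ satisfying

$$1/q_{xy}\le\min\{\lambda_{ab}(x),\lambda_{ba}(y)\}.\tag{6}$$

For a proper embedding $\sigma$, let $W(\sigma)$ be the product of $1/q_{xy}$ over its edges if all are kept, and zero otherwise.

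*Step 5.* Compute $W=\sum_\sigma W(\sigma)$ by dynamic programming over $T$ on the kept edges. If $W>0$, use the tables to draw $3K$ independent embeddings in proportion to $W(\sigma)$. List each with weight $W/(3K\nu(\sigma))$.

### 5.2 The Influence of a Single Edge

Call Step 3 *good* if, for all arcs $(a,b)$ and all $y\in V_b$,

$$\mu_{ab}(y)+\theta_{ab}\mathbf 1(y\in C)\ \le\ M_{ab}(y)\ \le\ 4\mu_{ab}(y)+4L\theta_{ab}\mathbf 1(y\in C).\tag{7}$$

Given the earlier arcs, the nonconstant summands of $Z(y)$ are independent and lie in $[0,\theta_{ab}]$. By Chernoff bounds, each of the events $Z(y)>2\mu_{ab}(y)+L\theta_{ab}$ and $2Z(y)<\mu_{ab}(y)-L\theta_{ab}$ has probability at most $e^{-L/2}$. So Step 3 is good with probability at least $1-n^{-k-2}$.

Let $X$ be a subtree of $T_{ab}$ containing $a$. An embedding of $X$ is *extendable* if it maps into $C$ every node of $X$ that has a neighbor in $T_{ab}\setminus X$.

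A *piece at $(a,b)$* is a triple $(X,w,\lambda)$, with $w>0$ and $1<\lambda\le\zeta$, for which there is a set $U$ such that:

- $\mathrm{vol}(U)\ge\lambda P/2^k$;
- each $u\in U$ is the image of $a$ in at least $w$ extendable embeddings of $X$.

The *density* of the piece is $t=w/n^{|X|-1}\le1$. Put $\tau=N_T/n^k$.

**Lemma 4.** *Every piece at $(a,b)$ satisfies:*

*(i) $\tau=\Omega\big(t\,\lambda^{|T_{ba}|}\zeta^{-(k-|X|)}\big)$;*

*(ii) $\tau=\Omega\big((\lambda/\zeta)^{k-1}\big)$;*

*(iii) $\tau=\Omega\big((t\lambda/\zeta)^2\big)$, if $|X|=2$ and $T$ is the fork or the 5-node path.*

*Proof.* Put $\Lambda=\lambda r/2^k$. At least $\Lambda n/2$ edges touch $U$. In the graph formed by these edges, repeatedly delete nodes of degree below $\Lambda/4$. This leaves a graph $G'$ with at least $\Lambda n/4$ edges and minimum degree at least $\Lambda/4\ge2k$. Embedding $T$ greedily in $G'$ gives $N_T=\Omega(n\Lambda^{k-1})$, which is (ii).

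For (i), choose $u\in U\cap V(G')$, an extendable embedding of $X$ at $u$, and an unused $G'$-neighbor of $u$ as the image of $b$. Every edge of $G'$ touches $U$, so there are $\Omega(w\Lambda n)$ choices. Embed the rest of $T_{ba}$ greedily in $G'$, with at least $\Lambda/8$ choices per node. Then embed $T_{ab}\setminus X$ greedily in $C$, with at least $r/2$ choices per node. Hence $N_T=\Omega(wn\lambda^{|T_{ba}|}r^{k-|X|})$, which is (i).

For (iii), all nodes of $U$ have degree at least $w$. Discarding those of degree below 8 loses at most half of the volume. By (2), $\Omega(n\Lambda^2)$ wedges have both ends in the remaining set. Add one leaf at each end for the path, or two leaves at one end for the fork. Each leaf has at least $w/2$ choices, so $N_T=\Omega(n\Lambda^2w^2)$. □

**Lemma 5.** *Suppose that Step 3 is good, $\lambda_{ab}(x)>1$ and $F_{ab}(x)>0$. Then there are pieces $(X_i,w_i,\lambda_i)$, $0\le i\le j$, whose subtrees partition the nodes of $T_{ab}$. Each is a piece at the arc leaving $X_i$ toward $b$. Moreover, $a\in X_0$, $\lambda_0=\lambda_{ab}(x)$, and*
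$$F_{ab}(x)=O\Big(L^jw_0\prod_{i=1}^j\lambda_iw_i\Big).$$

*Proof.* We use induction on $|T_{ab}|$. Let $e_X(x')$ count the extendable embeddings of $X$ that send $a$ to $x'$. Expanding the upper bound in (7) recursively gives
$$F_{ab}(x')\le4^k\sum_Xe_X(x')\prod_{(c,c')}L\theta_{cc'}.$$
The sum is over the at most $2^k$ subtrees $X$ of $T_{ab}$ that contain $a$. The product is over the arcs from $T_{ab}\setminus X$ into $X$.

Every node $x'$ in the prefix ending at $x$ has $F_{ab}(x')\ge F_{ab}(x)$. Assign $x'$ to a subtree $X$ with the largest term. Some subtree $X_0$ receives a set $U$ of volume at least $\lambda_{ab}(x)P/2^k$. With $w_0=\min_{u\in U}e_{X_0}(u)$, we obtain
$$F_{ab}(x)\le8^kw_0\prod_{(c,c')}L\theta_{cc'}.$$
All factors are positive. In particular, each $\theta_{cc'}$ equals $\lambda_{cc'}(x'')F_{cc'}(x'')$ for some $x''$ with $\lambda_{cc'}(x'')>1$. Apply the induction hypothesis to each of them. □

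**Lemma 6.** *Suppose that Step 3 is good. Every edge $xy$ considered in Step 4 with $q_{xy}<1$ satisfies*
$$\frac{F_{ab}(x)F_{ba}(y)}{q_{xy}}\le\frac{N_T}{6kK}.$$

*Proof.* We may assume that the left side is positive. By (6), both $\lambda_{ab}(x)$ and $\lambda_{ba}(y)$ exceed one. Applying Lemma 5 on both sides partitions $T$ into $j\ge2$ pieces, of sizes $k_i$ and densities $t_i$. Number them so that pieces 1 and 2 contain the ends of $ab$. By (6), the left side is $O(L^kn^{k-j}\Pi)$, where
$$\Pi=\min\{\lambda_1,\lambda_2\}\prod_{i=3}^j\lambda_i\prod_{i=1}^jt_i.$$
We will prove that

$$\Pi=O(\tau\zeta^{hj/2}).\tag{8}$$

The left side is then $O\big(L^kN_T(\zeta^h/n^2)^{j/2}\big)$, and (5) gives the lemma for large $n$.

*Case $j=2$.* Say $k_1\ge k_2$, so that $1\le k-k_1\le h$. Lemma 4(i) gives $\Pi\le\lambda_1t_1=O(\tau\zeta^h)$.

*Case $j\ge4$.* Lemma 4(ii) gives $\Pi\le(\max_i\lambda_i)^{k-1}=O(\tau\zeta^{k-1})$. This suffices because $k-1\le2h\le hj/2$.

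*Case $j=3$.* The three subtrees form a chain whose middle is piece 1 or piece 2. Put $\ell_i=\lambda_i$ for the two outer pieces and $\ell_i=1$ for the middle piece. With $z_i=\ell_it_i$, we have $\Pi\le z_1z_2z_3$.

For an outer piece, all of $T\setminus X_i$ lies beyond its arc. Lemma 4(i) therefore gives $t_i=O(\tau(\zeta/\ell_i)^{k-k_i})$ for all three pieces. Since $t_i\le1$ and $1\le\ell_i\le\zeta$, every $\alpha\in[0,1]$ satisfies
$$z_i\le\ell_it_i^\alpha=O\big(\tau^\alpha\zeta^{\max\{1,\ \alpha(k-k_i)\}}\big).$$

Let $\kappa$ be the largest size. Use $\alpha=1/2$ for a largest piece, where $k-\kappa\ge2$, and $\alpha=1/4$ for the other two. Suppose that $\kappa\ge3$ or that the sizes are $(2,2,2)$. Then the other two pieces have $k-k_i\ge4$, and the exponents of $\zeta$ sum to
$$\frac{k-\kappa}2+\frac{k+\kappa}4=\frac{3k-\kappa}4\le\frac{3h}2.$$
This gives (8).

Since $k\ge5$, only the sizes $(2,2,1)$ remain. Then $T$ has five nodes and two disjoint edges, so it is the fork or the path. Lemma 4(iii) gives $z_i=O(\sqrt\tau\,\zeta)$ for both pieces of size two, and the third piece has $z_i\le\zeta$. Thus $\Pi=O(\tau\zeta^3)$, which is (8) with $h=2$. □

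### 5.3 Variance and Complexities

**Theorem 4.** *For every fixed tree $T$ on $k\ge5$ nodes and every integer $K\ge1$, the method outputs a $K$-summary. It uses $\tilde O(Q_h)$ queries in the list model and $\tilde O(Q_h+K)$ time.*

*Proof.* Fix $\chi$ and a proper embedding $\sigma$, and condition on Step 3. Then $\mathbb EW(\sigma)=1$.

Give each edge $xy$ of $\sigma$ the *value* $1/q_{xy}$, and give all other edges value one. The value of an embedding is the product of its edge values. For a proper embedding $\sigma'$, the covariance of $W(\sigma)$ and $W(\sigma')$ is the value of $\sigma'$ minus one. It is nonnegative, and it vanishes unless $\sigma$ and $\sigma'$ share an edge with $q_{xy}<1$.

Suppose that Step 3 is good. Let $I_{ab}(x)$ be the total value of the proper embeddings of $T_{ab}$ that send $a$ to $x$. We show by induction on $|T_{ab}|$ that $I_{ab}\le F_{ab}$. If this holds for $(a,b)$, then every $y\in V_b$ satisfies
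$$\sum_{x\in N_y\cap V_a}\mathrm{value}(xy)\,I_{ab}(x)\le\mu_{ab}(y)+\theta_{ab}\mathbf 1(y\in C)\le M_{ab}(y).$$
Indeed, at most one edge in the sum has value above one. For that edge, $y\in C$, and its term is at most $\theta_{ab}$ by (6). Multiplying these bounds over the branches at a node completes the induction.

Summing over the possible shared edges and applying Lemma 6, we obtain
$$\sum_{\sigma'}\mathrm{Cov}(W(\sigma),W(\sigma'))\le\frac{N_T}{6K}.$$

Now consider the event that Step 3 is not good. If $2|E|\le P$, all $q_{xy}$ equal one and all covariances vanish. Otherwise $K<n^2$ and $1/q_{xy}\le\zeta\le n$. This event then contributes at most $n^{-k-2}n^{k-1}N_T\le N_T/(6K)$ in expectation. The conditional means do not depend on Step 3, so unconditionally

$$\sum_{\sigma'}\mathrm{Cov}(W(\sigma),W(\sigma'))\le\frac{N_T}{3K}.\tag{9}$$

Fix a set $\mathcal A$ of embeddings and put $g(\sigma)=\mathbf 1(\sigma\in\mathcal A)/\nu(\sigma)\in[0,1]$. With sums over proper embeddings, let
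$$\bar g=\sum_\sigma g(\sigma),\qquad Y=\sum_\sigma g(\sigma)W(\sigma).$$
Then $\mathbb EY=\bar g$. By (9), $\mathrm{Var}(Y)\le\bar gN_T/(3K)$ and $\mathbb E(WY)\le2\bar gN_T$.

Given Step 4, the weight that Step 5 lists in $\mathcal A$ has mean $Y$ and variance at most $WY/(3K)$. Its unconditional mean is therefore $\bar g$, and its variance is at most $\bar gN_T/K$. The runs for different $\chi$ are independent, and their values of $\bar g$ sum to $|\mathcal A|$. Hence the output is a $K$-summary.

One probing reads $\sum_xd_x/\lambda_{ab}(x)=O(\min\{|E|,P\log n\})$ entries in expectation, by a harmonic sum. Geometric skips locate these entries in time proportional to their number plus $n$. There are $O(\log n)$ probings in total. All other work is nearly linear in $n$, $K$ and the number of entries read. □

Taking $K=12$ and letting $\mathcal A$ contain all embeddings solves task (C), by Chebyshev's inequality. Task (A) additionally needs the listed embeddings to be classified. This takes $\tilde O(\min\{K,m\})=\tilde O(Q_h)$ queries, by pair queries or by reading $G$. Table 2 collects the consequences of Theorems 1, 3 and 4.

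**TABLE 2. Worst-case query complexity for fixed $k\ge5$ and $K\ge K_0$.** The last three rows concern the hardest $k$-node tree. For task (C), read $Q_s$ with $K=1$.

| Task | Model | Lower bound | Upper bound |
|---|---|---|---|
| Accuracy of MOSS-5 | general | $\Omega(Q_{3/2})$ | $O(Q_{3/2})$ |
| (B), a $K$-summary | list | $\Omega(Q_h)$ | $\tilde O(Q_h)$ |
| (C), tree counting | list | $\Omega(\min\{m,n^{2-2/h}\})$ | $\tilde O(\min\{m,n^{2-2/h}\})$ |
| (A), (B) or (C) | general | $\Omega(Q_{\max\{(h+1)/2,\ h-2\}})$ | $\tilde O(Q_h)$ |

Take $m=n^2$. In the list model, counting the hardest tree costs $\tilde\Theta(n)$ queries for five nodes and $\tilde\Theta(n^{4/3})$ for six. In the general model, an 8-node tree already needs $\Omega(n^{6/5})$ queries. For $k\ge10$, the exponent in that model lies between $2-2/(h-2)$ and $2-2/h$, and both are $2-(4+o(1))/k$.

## 6 Related Work

Jha, Seshadhri and Pinar [6] estimate 4-node graphlet counts by weighted path sampling, and MOSS-5 [1] treats five nodes. Motivo [7] samples larger trees by color coding [5]. All three read every edge. The lower bound in [7] concerns the number of calls to a tree sampler, whereas ours applies to every query algorithm.

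Bressan [2] samples $\varepsilon$-uniform graphlets after $O(n\log n)$ preprocessing, for fixed $k$ and $\varepsilon$, and proves an $\Omega(n/k)$ lower bound. That guarantee does not imply (1). Adding a disjoint star with $n$ leaves creates $\binom n4$ graphlets on five nodes and changes neither $\Gamma^{(1)}$ nor $\Gamma^{(2)}$.

The closest lower bound is that of Gonen, Ron and Shavitt [3]. They give nearly tight bounds for counting stars and a linear lower bound for three-edge paths. Section 3 builds on their idea of hiding edges that create many paths, and Lemma 1 is the standard sensitivity argument. Aliakbarpour et al. [8] count stars using random edges.

Assadi, Kapralov and Khanna [9] count arbitrary subgraphs, at a cost governed by the fractional edge cover number and the number of copies. Biswas, Eden and Rubinfeld [10] refine this bound. For uncolored patterns, the lower bounds in [9] and [10] require an odd cycle. Eden et al. [11] treat Hamiltonian motifs and stars without random edges. Trade-offs between preprocessing and the number of samples are known for uniform edges [12], [13].

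Besides these ideas, we use perfect hash families [5], Huber's estimator [4], and Horvitz–Thompson weighting [14]. Step 3 of Section 5.1 resembles randomized graph propagation [15]. The main new ingredients are the sampling bounds in Lemmas 2 and 3 and the tree inequality (8).

## 7 Conclusions and Future Work

For $K\ge K_0$, the accuracy of MOSS-5 has worst-case query complexity $\Theta(\min\{m,n+(nK)^{2/3}\})$. For each fixed $k\ge5$, we also determined, up to logarithmic factors, the cost of summarizing and counting the hardest $k$-node tree in the list model.

Our bounds do not match when pair queries are allowed and $k\ge6$. In particular, we do not know whether all 6- and 7-node trees can then be approximately counted with $\tilde O(n)$ queries. We report no experiments, and the practical value of the partial scan remains to be tested.
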